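\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bD}{\bm D}
\newcommand{\bG}{\bm G}\newcommand{\bI}{\bm I}\newcommand{\bM}{\bm M}
\newcommand{\bP}{\bm P}\newcommand{\bQ}{\bm Q}\newcommand{\bX}{\bm X}
\newcommand{\bZ}{\bm Z}\newcommand{\bb}{\bm b}\newcommand{\be}{\bm e}
\newcommand{\bg}{\bm g}\newcommand{\bh}{\bm h}\newcommand{\bp}{\bm p}
\newcommand{\bq}{\bm q}\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}
\newcommand{\bx}{\bm x}\newcommand{\bz}{\bm z}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\cE}{\mathcal E}

\begin{document}

\title{\Large\bf Sharp Conditions for Signal Reconstruction with Tight Frames from Every Stationary Point of Unconstrained $\ell_1-\alpha\ell_2$-Analysis Minimizations}
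\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Ge and Geng showed that global minimizers of the unconstrained $\ell_1-\alpha\ell_2$-analysis model, and of its relaxation, recover compressible signals when $\delta_s+c_s\theta_{s,s}<1$, where $c_s>1.7$. These models are nonconvex, and algorithms generally return only stationary points. We prove that \emph{every stationary point} is accurate under the weaker condition $\delta_s+(L/s)\theta_{s,s}<1$, where $L/s=1+\alpha/\sqrt s+O(1/s)$ is explicit. The error bounds are also smaller, by a factor of order $\sqrt s$. The coefficient $L/s$ is optimal for every $s\ge2$ and every $\alpha$: any smaller one admits spurious local minimizers. For global minimizers the optimal coefficient is $1$. We also determine the threshold on $\delta_k$, $k\ge2s$, for the absence of spurious stationary points to within $1/(6s^2)$, and exactly in infinitely many cases. As a consequence, the projected proximal gradient iteration reconstructs the signal from any starting point.
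\end{abstract}

\section{Introduction}\label{s1}

\subsection{Sparse Signal Reconstruction}

Compressed sensing seeks an unknown $\bx\in\RR^n$ from the measurements
\begin{equation}\label{model}
\bb=\bA\bx+\be,\qquad \|\be\|_2\le\epsilon,
\end{equation}
where $\bA\in\RR^{m\times n}$ and typically $m\ll n$. Many signals and images have nearly sparse coefficients $\bD^\top\bx$ in a tight frame, that is, a matrix $\bD\in\RR^{n\times d}$ with $\bD\bD^\top=\bI$. Recovery guarantees are then expressed through the following two constants, see \cite{CT,CENR,LLS}.

\begin{definition}
The $\bD$-restricted isometry constant ($\bD$-RIC) $\delta_k$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|\bD\bv\|_2^2\le\|\bA\bD\bv\|_2^2\le(1+\delta)\|\bD\bv\|_2^2
\]
for all $k$-sparse $\bv\in\RR^d$.
\end{definition}

\begin{definition}\label{def:roc}
The $\bD$-restricted orthogonality constant ($\bD$-ROC) $\theta_{k,l}$ is the least $\theta\ge0$ such that
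\[
|\langle\bA\bD\bu,\bA\bD\bv\rangle-\langle\bD\bu,\bD\bv\rangle|\le\theta\|\bu\|_2\|\bv\|_2
\]
for all $k$-sparse $\bu$ and $l$-sparse $\bv$ with disjoint supports.
\end{definition}

For $\bD=\bI$ these are the classical constants of \cite{CT}. The definition of $\theta_{k,l}$ in \cite{LGG} allows overlapping supports. That constant is at least as large as ours, so all our sufficient conditions remain valid for it.

For $\ell_1$ minimization, Cai and Zhang obtained the sharp conditions $\delta_s+\theta_{s,s}<1$ \cite{CZ13} and $\delta_{ts}<\sqrt{1-1/t}$, $t\ge4/3$ \cite{CZ14}. See \cite{ZL} for tight frames and \cite{Zh} for the Lasso.

\subsection{Reconstruction Based on the $\ell_1-\alpha\ell_2$ Penalty}

Let $R(\bz)=\|\bz\|_1-\alpha\|\bz\|_2$ with $0\le\alpha\le1$, the penalty of \cite{YLHX,LY}. Li, Ge and Geng \cite{LGG} introduced the analysis model (ASSO)
\begin{equation}\label{ASSO}
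\min_{\bx'\in\RR^n}\ F(\bx'):=\lambda R(\bD^\top\bx')+\tfrac12\|\bA\bx'-\bb\|_2^2
\end{equation}
and, following \cite{TEBN}, its relaxation (RASSO)
\begin{equation}\label{RASSO}
\min_{\bx'\in\RR^n,\ \bz\in\RR^d}\ \lambda R(\bz)+\tfrac12\|\bA\bx'-\bb\|_2^2+\tfrac\rho2\|\bD^\top\bx'-\bz\|_2^2,
\end{equation}
where $\lambda,\rho>0$. Put $c_s=(1+\frac{\sqrt2}2)\frac{\sqrt s+\alpha}{\sqrt s-1}$. Their Theorems 1 and 2 bound the error of global minimizers if
\begin{equation}\label{old}
\delta_s+c_s\theta_{s,s}<1\qquad\text{or}\qquad
\delta_{s+r}+\frac{\sqrt{r/s}}{t-1}\,c_s\theta_{s+r,r}<1,
\end{equation}
where $t\ge3$ and $r=\lceil(t-1)s\rceil$.

For $\bD=\bI$ and constrained models, the closest stable recovery conditions, as quoted in \cite{LGG}, are
\begin{equation}\label{WW}
\delta_s+\frac{\sqrt s+\sqrt2-1}{\sqrt s-1}\,\theta_{s,s}<1\qquad(\alpha=1)
\end{equation}
of Wang and Wang \cite{WW}, and
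\begin{equation}\label{GCN}
\delta_{2s}<\Bigg(1+\frac{(\sqrt s+\alpha)^2\big((1+\frac{\sqrt2}2)^2(s-\sqrt s)+1\big)}{s(\sqrt s-1)^2}\Bigg)^{-1/2}
\end{equation}
of Ge, Chen and Ng \cite{GCN} and Ge and Li \cite{GL}. For exactly sparse signals without noise, Tran and Webster \cite{TW} proved that the $\ell_1$ null space property already suffices for the constrained model.

All these results concern global minimizers, whereas the standard algorithms \cite{YLHX,LY} are in general only known to approach stationary points. Hu, Wang and Yang \cite{HWY} recently emphasized this gap. They proved recovery for two modified iterations, one of which truncates each iterate to $s$ entries and requires $\delta_{3s}<(\sqrt5-1)/2$. The idea of bounding the error of all stationary points at once is due to Loh and Wainwright \cite{LW}, who treated separable penalties under restricted strong convexity. We know of no earlier sharp condition of this kind for $\ell_1-\alpha\ell_2$, even when $\bD=\bI$.

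\subsection{Contributions}

\begin{enumerate}
\item[(i)] We bound the error of every stationary point of \eqref{ASSO} and \eqref{RASSO} (Theorems \ref{thm:asso} and \ref{thm:rasso}). Our conditions are weaker than \eqref{old}, \eqref{WW} and \eqref{GCN}, and our bounds improve those of \cite{LGG} by a factor of order $\sqrt s$.
\item[(ii)] We show that our coefficient of $\theta_{s,s}$ is optimal for all $s\ge2$ and $\alpha$, and that our bound on $\delta_k$, $k\ge2s$, is optimal up to $1/(6s^2)$ (Theorem \ref{thm:sharp}). Global minimizers need only $\delta_s+\theta_{s,s}<1$ (Theorem \ref{thm:global}). Hence the optimal conditions for local and global minimizers differ for every $\alpha>0$.
\item[(iii)] We prove that the iteration of \cite{LGG}, run without extrapolation, reaches this accuracy from any initial point (Theorem \ref{thm:alg}).
\end{enumerate}

\subsection{Notations and Organization}

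Throughout, $2\le s\le d$ is an integer and \eqref{model} holds. The vector $\bz_S$ agrees with $\bz$ on $S$ and vanishes elsewhere. ``Largest entries'' refers to absolute values. We let $T$ index the $s$ largest entries of $\bD^\top\bx$, and set
\[
\sigma=\|(\bD^\top\bx)_{T^c}\|_1,\qquad \Lambda=\max\{1,\|\bA\|\},
\]
where $\|\cdot\|$ is the spectral norm. For $y\ge0$ with fractional part $\{y\}$, put
\[
\phi(y)=y-\alpha\sqrt y,\qquad \psi(y)=y-\alpha\sqrt{\lfloor y\rfloor+\{y\}^2}\ \ge\ \phi(y).
\]

Section \ref{s2} develops the tools and Section \ref{s3} contains the main results. Section \ref{s4} treats the algorithm, Section \ref{s5} gives the extremal examples, and Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}

We first pass from $(\bA,\bD)$ to a single matrix. This is a form of \cite[Proposition 1]{LGG}. Let $\bP=\bI-\bD^\top\bD$, an orthogonal projection, and
\[
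\bB=\begin{bmatrix}\bA\bD\\ \bP\end{bmatrix}.
\]

\begin{lemma}\label{lem:B}
If $\bu$ is $k$-sparse, $\bv$ is $l$-sparse, and their supports are disjoint, then
\[
(1-\delta_k)\|\bu\|_2^2\le\|\bB\bu\|_2^2\le(1+\delta_k)\|\bu\|_2^2,\qquad
|\langle\bB\bu,\bB\bv\rangle|\le\theta_{k,l}\|\bu\|_2\|\bv\|_2 .
\]
Moreover $\|\bB\|\le\Lambda$, and $\|\bB\bD^\top\bh\|_2=\|\bA\bh\|_2$ for all $\bh\in\RR^n$.
\end{lemma}

\begin{proof}
For all $\bu,\bv$ we have $\langle\bB\bu,\bB\bv\rangle-\langle\bu,\bv\rangle=\langle\bA\bD\bu,\bA\bD\bv\rangle-\langle\bD\bu,\bD\bv\rangle$. The claims follow from this, $\|\bD\bu\|_2^2+\|\bP\bu\|_2^2=\|\bu\|_2^2$ and $\bP\bD^\top=\bm0$.
\end{proof}

\begin{lemma}\label{lem:R}
\begin{enumerate}
\item[(a)] $R(\bz)$ is a symmetric, nondecreasing function of the $|z_i|$, and $|R(\bz)-R(\bz')|\le\|\bz-\bz'\|_1$.
\item[(b)] If $\eta>0$, $\|\bv\|_\infty\le\eta$ and $\|\bv\|_1=y\eta$, then $R(\bv)\ge\eta\psi(y)\ge\eta\phi(y)$.
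\item[(c)] $\psi$ is $1$-Lipschitz, and $\psi(y)/y$ is nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\bz\ne\bm0$, the derivative in $|z_i|$ is $1-\alpha|z_i|/\|\bz\|_2\in[0,1]$.

(b) $R$ is concave on the polytope $\{0\le v_i\le\eta,\ \sum v_i=y\eta\}$. Its vertices are permutations of $\eta\bm1_y$, where $\bm1_y=(1,\dots,1,\{y\},0,\dots)$ has $\lfloor y\rfloor$ ones, and $R(\bm1_y)=\psi(y)$.

(c) The first claim follows from (a). For $y'<y$, part (b) applied to $(y'/y)\bm1_y$ with $\eta=1$ gives $(y'/y)\psi(y)\ge\psi(y')$.
\end{proof}

By (c) there is a unique $L=L(s,\alpha)$ with
\begin{equation}\label{L}
\psi(L)=s .
\end{equation}
Since $\phi(L)\le s\le L$, we have $1\le L/s\le\sqrt s/(\sqrt s-\alpha)$. Also $L=s+\alpha\sqrt s+O(1)$, and $L>s$ if $\alpha>0$.

Next we define stationarity. Let
\[
\partial R(\bz)=\{\bm w-\alpha\bz/\|\bz\|_2:\ \bm w\in\partial\|\bz\|_1\},
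\]
where $\bz/\|\bz\|_2$ is read as $\bm0$ if $\bz=\bm0$. Every $\bp\in\partial R(\bz)$ satisfies $\|\bp\|_\infty\le1$.

\begin{definition}
A point $\hat\bx$ is stationary for \eqref{ASSO} if
\begin{equation}\label{st1}
\bA^\top(\bA\hat\bx-\bb)+\lambda\bD\bp=\bm0\quad\text{for some }\bp\in\partial R(\bD^\top\hat\bx).
\end{equation}
A pair $(\hat\bx,\hat\bz)$ is stationary for \eqref{RASSO} if $\bq=\bD^\top\hat\bx-\hat\bz$ satisfies
\begin{equation}\label{st2}
\bA^\top(\bA\hat\bx-\bb)+\rho\bD\bq=\bm0,\qquad \rho\bq=\lambda\bp\quad\text{for some }\bp\in\partial R(\hat\bz).
\end{equation}
\end{definition}

Every local minimizer is stationary. Indeed, write $\hat\bz=\bD^\top\hat\bx$ in the case of \eqref{ASSO}, and replace $\|\bz\|_2$ in $R$ by $\langle\hat\bz/\|\hat\bz\|_2,\bz\rangle$. This gives a convex majorant of the objective that touches it at the given point. The point therefore minimizes the majorant, whose optimality condition is \eqref{st1} or \eqref{st2}.

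The usual cone inequality for $\ell_1-\alpha\ell_2$ \cite[Lemma 2]{LGG} loses a term $\alpha\|\bg_T\|_2$. Part (i) below has no such loss. Part (ii) is a quantitative version, for $R$, of the comparison with $\ell_1$ in \cite{TW}.

\begin{lemma}\label{lem:cone}
Let $\bz=\bD^\top\bx$, $\hat\bz\in\RR^d$ and $\bg=\hat\bz-\bz$.
\begin{enumerate}
\item[(i)] Every $\bp\in\partial R(\hat\bz)$ satisfies $\langle\bp,\bg\rangle\ge R(\bg_{T^c})-\|\bg_T\|_1-2\sigma$.
\item[(ii)] Let $S$ index the $s$ largest entries of $\bg$, and $\Delta_0=\|\bg_{S^c}\|_1-\|\bg_S\|_1$. Then
$R(\hat\bz)-R(\bz)\ge\min\{\Delta_0,\Delta_0/2\}-2\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\hat\bz\ne\bm0$, then $\langle\bp,\hat\bz_{T^c}\rangle=\|\hat\bz_{T^c}\|_1-\alpha\|\hat\bz_{T^c}\|_2^2/\|\hat\bz\|_2\ge R(\hat\bz_{T^c})$. If $\hat\bz=\bm0$, both ends vanish. As $\|\bp\|_\infty\le1$, we get $\langle\bp,\bg\rangle\ge R(\hat\bz_{T^c})-\sigma-\|\bg_T\|_1$. Finally, $R(\hat\bz_{T^c})\ge R(\bg_{T^c})-\sigma$ by Lemma \ref{lem:R}(a).

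(ii) Assume $\bg\ne\bm0$. By Lemma \ref{lem:R}(a), $R(\hat\bz)-R(\bz)\ge R(\bz_T+\bg)-R(\bz_T)-2\sigma$. Put $\bv=\bg_{T^c}$, and define $\bm a,\bm c\ge\bm0$, supported on $T$, by $a_i=\min\{|z_i|,|g_i|\}$ and $c_i=|z_i|-a_i$. Then $|z_i+g_i|\ge c_i$ on $T$, and $\|\bz_T\|_2^2\ge\|\bm c\|_2^2+\|\bm a\|_2^2$. Hence
\begin{align*}
R(\bz_T+\bg)-R(\bz_T)
&\ge\|\bv\|_1-\|\bm a\|_1-\alpha\Big(\sqrt{\|\bm c\|_2^2+\|\bv\|_2^2}-\sqrt{\|\bm c\|_2^2+\|\bm a\|_2^2}\Big)\\
&\ge\|\bv\|_1-\|\bm a\|_1-\alpha\max\{0,\|\bv\|_2-\|\bm a\|_2\}\\
&=\min\{\|\bv\|_1-\|\bm a\|_1,\ R(\bv)-R(\bm a)\}\\
&\ge\min\{\Delta_0,\ R(\bg_{S^c})-R(\bg_S)\},
\end{align*}
where the first and last steps use Lemma \ref{lem:R}(a). Let $\eta=\|\bg_S\|_1/s$ and $y=\|\bg_{S^c}\|_1/\eta$. Lemma \ref{lem:R}(b) and $\|\bg_S\|_2\ge\eta\sqrt s$ give
\[
R(\bg_{S^c})-R(\bg_S)\ge\eta\big(\phi(y)-\phi(s)\big)=\Delta_0\Big(1-\frac{\alpha}{\sqrt y+\sqrt s}\Big).
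\]
The last factor is at most $1$. It is at least $1/2$ when $\Delta_0\ge0$, since then $y\ge s$.
\end{proof}

The next lemma, apart from its last assertion, is the sparse representation of a polytope of Cai and Zhang \cite{CZ14}. We obtain the last assertion by generating the representation with the pivotal method of Deville and Till\'e \cite{DT}.

\begin{lemma}\label{lem:round}
Let $l\ge1$ be an integer, $\|\bv\|_\infty\le\beta$ and $\|\bv\|_1\le l\beta$. There is a random $l$-sparse vector $\bX$, taking finitely many values, with
\[
\EE\bX=\bv,\quad \operatorname{supp}\bX\subseteq\operatorname{supp}\bv,\quad \|\bX\|_\infty\le\beta,\quad \|\bX\|_1=\|\bv\|_1 .
\]
Moreover $\EE(\bX-\bv)^\top\bQ(\bX-\bv)\ge0$ for every symmetric $\bQ$ whose quadratic form is nonnegative on $2$-sparse vectors.
\end{lemma}

\begin{proof}
After changing signs, assume $\bv\ge\bm0$, and start from $\bv$. While two coordinates lie in $(0,\beta)$, move mass from one to the other until one of them reaches $0$ or $\beta$. Choose between the two directions at random, so that the step has conditional mean zero. After at most $d$ steps, at most one coordinate lies in $(0,\beta)$. The sum of the coordinates is unchanged, so the final vector $\bX$ is $l$-sparse. The steps $\bm\xi_i$ are $2$-sparse martingale differences, so $\EE(\bX-\bv)^\top\bQ(\bX-\bv)=\sum_i\EE\,\bm\xi_i^\top\bQ\bm\xi_i\ge0$.
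\end{proof}

We can now prove the key tool for the $\bD$-RIC condition. It compares an arbitrary null vector with one whose tail consists of $y$ equal entries, and so controls the $\ell_1$ and $\ell_2$ norms of the tail together.

\begin{proposition}\label{prop:null}
Let $r\ge1$ be an integer and $\kappa\ge1$. Suppose $\kappa^{-1}\|\bz\|_2^2\le\|\bM\bz\|_2^2\le\|\bz\|_2^2$ for all $(s+r)$-sparse $\bz$. If $\bM\bg=\bm0$, $\bg\ne\bm0$ and $|S|\le s$, then there are $\eta>0$ and a real $y>r$ such that
\[
R(\bg_{S^c})\ge\eta\phi(y),\qquad
\max\big\{\|\bg\|_2^2,\ \|\bg_S\|_2^2+\eta^2y\big\}\le\kappa\eta^2(y-r).
\]
\end{proposition}

\begin{proof}
Let $\bQ=\bI-\bM^\top\bM$. Then $\bQ\bg=\bg$, and $0\le\bz^\top\bQ\bz\le(1-\kappa^{-1})\|\bz\|_2^2$ for $(s+r)$-sparse $\bz$.

Let $a_1\ge a_2\ge\cdots$ be the absolute values of the entries of $\bg_{S^c}$. Since $\bg$ cannot be $(s+r)$-sparse, $a_{r+1}>0$. Let $j\ge0$ be the least integer with $(r-j)a_{j+1}\le\sum_{i>j}a_i$. The value $r-1$ qualifies, so $l:=r-j\ge1$. Obtain $\bv\neq\bm0$ from $\bg_{S^c}$ by deleting its $j$ largest entries, and set $\bu=\bg-\bv$ and $\beta=\|\bv\|_1/l$. Then $\|\bv\|_\infty\le\beta$. If $j\ge1$, minimality gives $(l+1)a_j>a_j+\|\bv\|_1$. Thus all deleted entries exceed $\beta$ in absolute value.

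Take $\bX$ from Lemma \ref{lem:round} and put $\bZ=\bu+\bX$, so that $\EE\bZ=\bg$. By the last assertion of that lemma,
\[
W:=\EE\,\bZ^\top\bQ\bZ=\|\bg\|_2^2+\EE(\bX-\bv)^\top\bQ(\bX-\bv)\ge\|\bg\|_2^2 .
\]
Also $\EE\,\bu^\top\bQ\bZ=\bu^\top\bg=\|\bu\|_2^2$. Therefore
\[
w:=\EE\,\bX^\top\bQ\bZ=W-\|\bu\|_2^2\ge\|\bv\|_2^2>0 .
\]
Define $\eta=w/\|\bv\|_1$ and $y=j+\|\bv\|_1/\eta$. Then $\|\bv\|_1=\eta(y-j)$ and $w=\eta^2(y-j)$.

The vector $\bZ'=\bu+(\eta/\beta)\bX$ satisfies
\[
\EE\,\bZ'^\top\bQ\bZ=\|\bu\|_2^2+l\eta^2,\qquad \|\bZ'\|_2^2\le\|\bu\|_2^2+l\eta^2 .
\]
In each realization, $\bZ$ and $\bZ'$ are supported on a common set of at most $s+r$ indices, on which $\bQ$ is positive semidefinite. The Cauchy--Schwarz inequality, first for $\bQ$ and then for $\EE$, gives
\[
(\|\bu\|_2^2+l\eta^2)^2\le W\,\EE\,\bZ'^\top\bQ\bZ'\le(1-\kappa^{-1})W(\|\bu\|_2^2+l\eta^2).
\]
So $\|\bu\|_2^2+l\eta^2\le W-W/\kappa$, that is,
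\[
W\le\kappa(w-l\eta^2)=\kappa\eta^2(y-r).
\]
In particular $y>r$, and hence $\beta=\eta(y-j)/l>\eta$. The $j$ deleted entries thus exceed $\eta$, which gives
\[
\|\bg_S\|_2^2+\eta^2y\le\|\bu\|_2^2+\eta^2(y-j)=W .
\]
Finally, lowering these $j$ entries to $\eta$ and using Lemma \ref{lem:R}(a),
\[
R(\bg_{S^c})\ge j\eta+\|\bv\|_1-\alpha\sqrt{j\eta^2+\|\bv\|_2^2}\ge\eta y-\alpha\sqrt{j\eta^2+w}=\eta\phi(y).\qedhere
\]
\end{proof}

\section{Main Results Based on D-RIC and D-ROC}\label{s3}

\subsection{An Auxiliary Inequality Under the D-RIP}

For an integer $r\ge2$, define
\begin{equation}\label{kappa}
K(y)=\frac{\phi(y)^2/s+y}{y-r},\qquad \kappa^*=\min_{y>r}K(y),\qquad \delta^*=\frac{\kappa^*-1}{\kappa^*+1}.
\end{equation}
The minimum is attained because $K$ tends to infinity at both ends of $(r,\infty)$. With $L$ as in \eqref{L}, we consider three conditions:
\begin{align}
&\delta_s+\frac Ls\,\theta_{s,s}<1,\tag{C1}\label{C1}\\
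&\delta_{s+r}+\frac{2\sqrt s}{\sqrt r+\sqrt{r-\alpha^2}}\,\theta_{s+r,r}<1\quad\text{for an integer }r\ge4,\tag{C2}\label{C2}\\
&\delta_{s+r}<\delta^*\quad\text{for an integer }r\ge2.\tag{C3}\label{C3}
\end{align}
Each comes with two positive constants. Writing \eqref{C1} or \eqref{C2} as $\delta+C\theta<1$, we set
\[
\gamma=\frac{1-\delta-C\theta}{(1+C)(1-\delta)},\qquad \tau=\frac{2(1+C)}{\sqrt{1-\delta}} .
\]
Under \eqref{C3}, with $\delta=\delta_{s+r}$, we set
\[
\gamma=\sqrt{\kappa^*\frac{1-\delta}{1+\delta}}-1,\qquad \tau=2\sqrt{\kappa^*}\Big(1+\frac{s}{(\sqrt r-\alpha)^2}\Big).
\]

\begin{proposition}\label{prop:key}
Assume \eqref{C1}, \eqref{C2} or \eqref{C3}. For all $\bg\in\RR^d$ and $|S|\le s$,
\begin{equation}\label{key}
\gamma\|\bg\|_2\le\frac{R(\bg_{S^c})}{\sqrt s}-\|\bg_S\|_2+\tau\|\bB\bg\|_2 .
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app}. Take $S=T$, and use $\|\bg_T\|_1\le\sqrt s\|\bg_T\|_2$ and Lemma \ref{lem:cone}(i). For every $\hat\bz\in\RR^d$ and $\bp\in\partial R(\hat\bz)$, the vector $\bg=\hat\bz-\bD^\top\bx$ then satisfies
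\begin{equation}\label{master}
\gamma\|\bg\|_2\le\frac{\langle\bp,\bg\rangle+2\sigma}{\sqrt s}+\tau\|\bB\bg\|_2 .
\end{equation}

\subsection{Main Results Under the D-RIP}

\begin{theorem}\label{thm:asso}
Assume \eqref{C1}, \eqref{C2} or \eqref{C3}. For every $\lambda>0$, every stationary point $\hat\bx$ of the ASSO \eqref{ASSO} satisfies
\[
\|\hat\bx-\bx\|_2\le\cE:=\frac1\gamma\left(\frac{2\sigma}{\sqrt s}+\frac{(\epsilon+\tau\lambda\sqrt s)^2}{4\lambda\sqrt s}\right).
\]
If $\epsilon>0$ and $\lambda=\epsilon/(\tau\sqrt s)$, then $\cE=(2\sigma/\sqrt s+\tau\epsilon)/\gamma$.
\end{theorem}

\begin{theorem}\label{thm:rasso}
Assume \eqref{C1}, \eqref{C2} or \eqref{C3}. For all $\lambda,\rho>0$, every stationary point $(\hat\bx,\hat\bz)$ of the RASSO \eqref{RASSO} satisfies
\[
\|\hat\bx-\bx\|_2\le\cE+\frac{(\tau\Lambda+\gamma)^2}{4\gamma}\cdot\frac{\lambda\sqrt s}{\rho}.
\]
\end{theorem}

If $\sigma=\epsilon=0$, both bounds tend to zero with $\lambda$. We say that $\bA$ \emph{has spurious minimizers} if this fails in the following strong way for $\bD=\bI$. There are an $s$-sparse $\bx$ and a vector $\bv\ne\bx$ such that, for $\bb=\bA\bx$, any fixed $\rho$ and all small $\lambda$, both models have a local minimizer whose signal component tends to $\bv$ as $\lambda\to0$.

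\begin{theorem}\label{thm:sharp}
Let $s\ge2$ and $0\le\alpha\le1$.
\begin{enumerate}
\item[(i)] For every $0\le C'<L/s$, some matrix with $\delta_s+C'\theta_{s,s}<1$ has spurious minimizers.
\item[(ii)] Let $r\ge s$, and let $y^*$ attain the minimum in \eqref{kappa}. For every
\[
\delta'>\delta^*+\frac{(\lceil y^*\rceil-y^*)^2}{6s^2},
\]
some matrix with $\delta_{s+r}<\delta'$ has spurious minimizers.
\end{enumerate}
\end{theorem}

For global minimizers, the dependence on $\alpha$ can be removed.

\begin{theorem}\label{thm:global}
Assume that one of \eqref{C1}--\eqref{C3} holds with $\alpha$ replaced by $0$, for example $\delta_s+\theta_{s,s}<1$, and compute $\gamma,\tau$ with $\alpha=0$. Then for every $\alpha\in[0,1]$, global minimizers of \eqref{ASSO} and \eqref{RASSO} satisfy the bounds of Theorems \ref{thm:asso} and \ref{thm:rasso}, respectively, multiplied by $4$.
\end{theorem}

\begin{remark}
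Since $L/s\le\sqrt s/(\sqrt s-\alpha)$, condition \eqref{C1} is weaker than \eqref{WW} and than the first condition in \eqref{old}. The coefficient in \eqref{C2} is below $1.08\sqrt{s/r}$, while that of the second condition in \eqref{old} exceeds $1.7\sqrt{s/r}$. So Theorems \ref{thm:asso} and \ref{thm:rasso} apply whenever those of \cite{LGG} do. Condition \eqref{C3} is compared with \eqref{GCN} in Section \ref{s5}.
\end{remark}

\begin{remark}
The argument of \cite{LGG} takes $\lambda\ge\|\be\|_2$, and its bound is at least $\sigma+5\sqrt s\,\lambda$. For a fixed margin in our conditions and fixed $r/s$, ours has order $\sigma/\sqrt s+\epsilon$ when $\lambda$ has order $\epsilon/\sqrt s$. The relaxation term $d\lambda/\rho$ of \cite{LGG} becomes $O(\Lambda^2\sqrt s\,\lambda/\rho)$, which does not involve $d$. Splitting a vector into $s$-sparse blocks gives $\Lambda^2\le2\lceil d/s\rceil$, so this term also gains at least a factor of order $\sqrt s$.
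\end{remark}

\begin{remark}
The coefficient $1$ in Theorem \ref{thm:global} is optimal, by an example of the type in \cite{CZ13}. With $\bm1$ the all-ones vector, the matrix $\bI-\bm1\bm1^\top/(2s)$ of order $2s$ has $\delta_s=\theta_{s,s}=1/2$ and maps two different $s$-sparse vectors to the same point. The noiseless constrained analogue of Theorem \ref{thm:global} for $\bD=\bI$ follows from \cite{TW,CZ13,CZ14}. For $\alpha>0$, Theorem \ref{thm:sharp}(i) with $C'=1$ gives matrices for which all global minimizers are accurate but some local minimizers are not.
\end{remark}

\begin{proof}[Proof of Theorems \ref{thm:asso} and \ref{thm:rasso}]
Consider the RASSO first. Put $\bh=\hat\bx-\bx$, $\bg=\hat\bz-\bD^\top\bx$ and $\xi=\|\bA\bh\|_2$. Then $\bD^\top\bh=\bg+\bq$, so Lemma \ref{lem:B} gives
\begin{equation}\label{tri}
\|\bh\|_2\le\|\bg\|_2+\|\bq\|_2,\qquad \|\bB\bg\|_2\le\xi+\Lambda\|\bq\|_2 .
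\end{equation}
Take the inner product of the first equation in \eqref{st2} with $\bh$, and use the second. This yields
\[
\lambda\langle\bp,\bg\rangle=\langle\be,\bA\bh\rangle-\xi^2-\rho\|\bq\|_2^2\le\epsilon\xi-\xi^2-\rho\|\bq\|_2^2 .
\]
Together with \eqref{master} and \eqref{tri}, we obtain
\begin{equation}\label{quad}
\gamma\|\bh\|_2\le\frac{2\sigma}{\sqrt s}
+\frac{(\epsilon+\tau\lambda\sqrt s)\xi-\xi^2}{\lambda\sqrt s}
+\Big((\tau\Lambda+\gamma)\|\bq\|_2-\frac{\rho\|\bq\|_2^2}{\lambda\sqrt s}\Big).
\end{equation}
Maximizing the two quadratics in $\xi$ and $\|\bq\|_2$ proves Theorem \ref{thm:rasso}.

For the ASSO, take $\hat\bz=\bD^\top\hat\bx$. Then \eqref{st1} gives $\lambda\langle\bp,\bg\rangle\le\epsilon\xi-\xi^2$, so \eqref{quad} holds with $\bq=\bm0$. This proves Theorem \ref{thm:asso}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Keep the same notation, with $\bq=\bm0$ for the ASSO. Proposition \ref{prop:key} with $\alpha=0$ gives $\gamma\|\bg\|_2\le\Delta_0/\sqrt s+\tau\|\bB\bg\|_2$, where $\Delta_0$ is as in Lemma \ref{lem:cone}(ii). By that lemma,
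\[
\frac\gamma2\|\bg\|_2\le\frac{\min\{\Delta_0,\Delta_0/2\}}{\sqrt s}+\tau\|\bB\bg\|_2
\le\frac{R(\hat\bz)-R(\bD^\top\bx)+2\sigma}{\sqrt s}+\tau\|\bB\bg\|_2 .
\]
Comparing the minimal value with the value at $\bx$, or at $(\bx,\bD^\top\bx)$, gives
\[
\lambda\big(R(\hat\bz)-R(\bD^\top\bx)\big)\le\epsilon\xi-\tfrac12\xi^2-\tfrac\rho2\|\bq\|_2^2 .
\]
Hence \eqref{quad} holds with its left side and its two negative terms halved. Maximizing as before proves the claim.
\end{proof}

\section{Numerical Algorithm}\label{s4}

The algorithm of \cite{LGG} adapts the projected iterative soft-thresholding method of Liu et al.\ \cite{Liu}. Without extrapolation, and with step size $\mu>0$, it reads
\begin{equation}\label{iter}
\bz^{j+1}\in\operatorname{Prox}_{\lambda\mu R}\Big(\bD^\top\big(\bx^j-\mu\bA^\top(\bA\bx^j-\bb)\big)\Big),\qquad \bx^{j+1}=\bD\bz^{j+1}.
\end{equation}
Here $\operatorname{Prox}_{\lambda\mu R}(\bm w)$ is the set of minimizers of $\lambda\mu R(\bz)+\frac12\|\bz-\bm w\|_2^2$, which is known in closed form \cite{LY}. As observed for $\ell_1$ in \cite{Liu}, this iteration addresses the so-called balanced model rather than \eqref{ASSO}. Inequality \eqref{master} covers that model as well.

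\begin{theorem}\label{thm:alg}
Assume \eqref{C1}, \eqref{C2} or \eqref{C3}, and let $0<\mu\le\Lambda^{-2}$. For every $\bx^0\in\RR^n$, the iterates \eqref{iter} satisfy $\limsup_j\|\bx^j-\bx\|_2\le\cE$. Moreover $\|\bx^j-\bx\|_2\le2\cE$ for all but at most
\[
\frac{8F(\bx^0)}{\mu\gamma^2\lambda^2s}
\]
indices $j\ge1$.
\end{theorem}

\begin{proof}
Let $f(\bz)=\frac12\|\bA\bD\bz-\bb\|_2^2+\frac1{2\mu}\|\bP\bz\|_2^2$, $\Phi=f+\lambda R\ge0$ and $\bz^0=\bD^\top\bx^0$. Then $\Phi(\bz^0)=F(\bx^0)$. The argument of the proximal map in \eqref{iter} equals $\bz^j-\mu\nabla f(\bz^j)$. Since $f$ is quadratic, $\bz^{j+1}$ minimizes $\Phi(\bz)+\frac12(\bz-\bz^j)^\top\bG(\bz-\bz^j)$, where
\[
\bG=\mu^{-1}\bI-\nabla^2f=\bD^\top(\mu^{-1}\bI-\bA^\top\bA)\bD,\qquad \bm0\preceq\bG\preceq\mu^{-1}\bI .
\]
Thus, for $j\ge1$, the vector $\bm\zeta^j=\bG(\bz^{j-1}-\bz^j)$ satisfies
\[
\tfrac\mu2\|\bm\zeta^j\|_2^2\le\Phi(\bz^{j-1})-\Phi(\bz^j),\qquad
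\bm\zeta^j=\nabla f(\bz^j)+\lambda\bp\quad\text{for some }\bp\in\partial R(\bz^j).
\]
In particular $\sum_j\|\bm\zeta^j\|_2^2\le2F(\bx^0)/\mu$.

Put $\bg=\bz^j-\bD^\top\bx$ and $\xi=\|\bB\bg\|_2$. As $\mu\le1$,
\[
\langle\nabla f(\bz^j),\bg\rangle=\|\bA\bD\bg\|_2^2+\mu^{-1}\|\bP\bg\|_2^2-\langle\be,\bA\bD\bg\rangle\ge\xi^2-\epsilon\xi .
\]
So $\lambda\langle\bp,\bg\rangle\le\epsilon\xi-\xi^2+\|\bm\zeta^j\|_2\|\bg\|_2$. Inserting this in \eqref{master} and maximizing over $\xi$ gives
\[
\Big(1-\frac{\|\bm\zeta^j\|_2}{\gamma\lambda\sqrt s}\Big)\|\bg\|_2\le\cE .
\]
Finally, $\|\bx^j-\bx\|_2=\|\bD\bg\|_2\le\|\bg\|_2$. The first claim follows from $\bm\zeta^j\to\bm0$. The second follows by counting the indices with $\|\bm\zeta^j\|_2>\gamma\lambda\sqrt s/2$.
\end{proof}

\begin{remark}
Suppose the extrapolated iterates of \cite[Algorithm 1]{LGG} converge, with step size $\mu\le\Lambda^{-2}$. The proximal map is locally bounded and has a closed graph, so the limit is a fixed point of \eqref{iter}. By Theorem \ref{thm:alg}, it lies within $\cE$ of $\bx$.
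\end{remark}

\section{Examples}\label{s5}

\subsection{Matrices with Spurious Minimizers}

\begin{lemma}\label{lem:trap}
Suppose $\ker\bA$ is spanned by $\bu+\bv$, where $\bu$ is $s$-sparse, $\bv\ne\bm0$, the two supports are disjoint, and $\|\bu\|_1>R(\bv)$. Then $\bA$ has spurious minimizers.
\end{lemma}

\begin{proof}
Let $\bx=-\bu$, so that $\bb=\bA\bx=\bA\bv$. As $t\to0$,
\[
R\big(\bv+t(\bu+\bv)\big)=R(\bv)+tR(\bv)+|t|\,\|\bu\|_1+O(t^2).
\]
Hence there is a closed ball $\mathcal B$ centered at $\bv$ such that $\bv$ is the unique minimizer of $R$ on $\{\bz\in\mathcal B:\bA\bz=\bb\}$. Let $\hat\bx_\lambda$ minimize $F$ over $\mathcal B$. From $F(\hat\bx_\lambda)\le F(\bv)$ and $R\ge0$ we get $R(\hat\bx_\lambda)\le R(\bv)$ and $\|\bA\hat\bx_\lambda-\bb\|_2^2\le2\lambda R(\bv)$. So every cluster point as $\lambda\to0$ equals $\bv$. For small $\lambda$, the point $\hat\bx_\lambda$ is therefore interior to $\mathcal B$, and it is a local minimizer.

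For \eqref{RASSO}, minimize over $\mathcal B\times\mathcal B$ and compare with $(\bv,\bv)$. Then $R(\hat\bz_\lambda)\le R(\bv)$, $\bA\hat\bx_\lambda\to\bb$ and $\hat\bx_\lambda-\hat\bz_\lambda\to\bm0$, and the same conclusion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) Choose a non-integer $y$ with $C's<y<L$. Let $\bg$ consist of $s+\lfloor y\rfloor$ ones followed by the entry $\{y\}$, so that $\sum g_i=s+y$. Put
\[
\bG=(s+y)\operatorname{diag}(1/g_i)-\bm1\bm1^\top,\qquad \omega=1/\|\bG\|,\qquad \bA=(\omega\bG)^{1/2}.
\]
By the Cauchy--Schwarz inequality, $(\sum z_i)^2\le(s+y)\sum z_i^2/g_i$, with equality exactly for multiples of $\bg$. So $\bG\succeq\bm0$, and $\bg$ spans $\ker\bA$.

For $s$-sparse $\bz,\bz'$ with disjoint supports,
\[
\bz^\top\bG\bz\ge y\|\bz\|_2^2,\qquad |\bz^\top\bG\bz'|=|\bm1^\top\bz|\,|\bm1^\top\bz'|\le s\|\bz\|_2\|\bz'\|_2 .
\]
As $\|\bA\|=1$, we get $\delta_s\le1-\omega y$ and $\theta_{s,s}\le\omega s$. Hence $\delta_s+C'\theta_{s,s}<1$. Let $\bu$ be the part of $\bg$ on its first $s$ coordinates, and $\bv=\bg-\bu$. Then $R(\bv)=\psi(y)<s=\|\bu\|_1$, and Lemma \ref{lem:trap} applies.

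(ii) Let $H=\phi^2/s$. The equation $K'(y^*)=0$ gives $\kappa^*=1+H'(y^*)$ and
\[
2\phi(y^*)\phi'(y^*)(y^*-r)=\phi(y^*)^2+rs\ge2\phi(y^*)\sqrt{rs}.
\]
Since $\phi(y^*)>0$ and $\phi'\le1$, we get $y^*-r\ge\sqrt{rs}\ge s$. So $y^*\ge2s\ge4$. This implies $\phi(y^*)\ge y^*/2\ge s$, $\phi'(y^*)\ge3/4$ and $\kappa^*\ge5/2$.

Let $N=\lceil y^*\rceil$. The function $H(y)+y-\kappa^*(y-r)$ and its derivative vanish at $y^*$. Its second derivative is $(2-\frac32\alpha y^{-1/2})/s\le2/s$. As $N-r\ge s$, it follows that $0\le K(N)-\kappa^*\le(N-y^*)^2/s^2$. Therefore
\begin{equation}\label{gap}
\frac{K(N)-1}{K(N)+1}-\delta^*\le\frac{2(K(N)-\kappa^*)}{(\kappa^*+1)^2}\le\frac{(N-y^*)^2}{6s^2}.
\end{equation}

We now use a scaled projection, as in \cite{DG,CZ14}. Take $a>\phi(N)/s\ge1$, and let $\bg$ consist of $s$ entries equal to $a$ followed by $N$ ones. Put
\[
\kappa=\frac{sa^2+N}{N-r},\qquad \bA=\sqrt{\frac{2\kappa}{\kappa+1}}\Big(\bI-\frac{\bg\bg^\top}{\|\bg\|_2^2}\Big).
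\]
An $(s+r)$-sparse unit vector $\bz$ has $\langle\bz,\bg\rangle^2\le sa^2+r$. So $\frac2{\kappa+1}\le\|\bA\bz\|_2^2\le\frac{2\kappa}{\kappa+1}$, that is, $\delta_{s+r}\le\frac{\kappa-1}{\kappa+1}$. Since $sa>\phi(N)$, Lemma \ref{lem:trap} applies. As $a$ decreases to $\phi(N)/s$, we have $\kappa\to K(N)$, and \eqref{gap} completes the proof.
\end{proof}

\begin{remark}
The threshold $\delta^*$ is exact whenever $r\ge s$ and $y^*$ is an integer. For example, if $\alpha=1$, $s$ is odd and $r=(s+1)^2/2$, then $y^*=(s+1)^2$ and $\delta^*=(2s+1)/(2s+3)$.

If $L$ is an integer, part (i) also holds for the larger $\bD$-ROC of \cite{LGG}. Indeed, as $y\uparrow L$ we have $\bA^\top\bA\to\bI-\bm1\bm1^\top/(s+L)$. For this limit, $\delta_s$ and that constant both equal $s/(s+L)$.
\end{remark}

\subsection{Values of the Constants}

Table \ref{tab} evaluates the conditions for $\alpha=1$. The earlier conditions concern global minimizers, and ours concern all stationary points.

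\begin{table}[ht]
\centering
\caption{Rounded values of the constants for $\alpha=1$.}\label{tab}
\medskip
\begin{tabular}{llccccc}
\toprule
& & $s=2$ & $s=6$ & $s=20$ & $s=90$ & $s\to\infty$\\
\midrule
Coefficient of $\theta_{s,s}$ & \eqref{old} & 9.95 & 4.06 & 2.69 & 2.11 & 1.71\\
(smaller is better) & \eqref{WW} & 4.41 & 1.98 & 1.41 & 1.17 & 1\\
& \eqref{C1} & 2 & 1.5 & 1.25 & 1.11 & 1\\
\midrule
Bound on $\delta_{2s}$ & \eqref{GCN} & 0.146 & 0.292 & 0.385 & 0.447 & 0.505\\
(larger is better) & \eqref{C3} & 0.491 & 0.595 & 0.651 & 0.682 & 0.707\\
\bottomrule
\end{tabular}
\end{table}

Substituting $y=sy'$ in \eqref{kappa} shows that $\delta^*$ depends only on $r/s$ and $\alpha/\sqrt s$, and is nonincreasing in the latter. For $\alpha=0$ it equals $\sqrt{r/(s+r)}$, the bound of \cite{CZ14}. For $r=s$, the table shows that it exceeds $0.49$ for all $s\ge2$ and $0.59$ for all $s\ge6$. The right side of \eqref{GCN} is below $0.4$ for $s\le5$ and below $0.51$ for all $s$. Hence \eqref{C3} is weaker than \eqref{GCN} for every $s\ge2$ and $\alpha$.

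\section{Conclusions}\label{s6}

For the unconstrained $\ell_1-\alpha\ell_2$-analysis models, the optimal coefficient in $\delta_s+C\theta_{s,s}<1$ is $L/s$ for stationary points and local minimizers, and $1$ for global minimizers. The corresponding threshold on $\delta_{s+r}$, $r\ge s$, for stationary points lies in $[\delta^*,\delta^*+1/(6s^2)]$. The conditions for stationary points also guarantee reconstruction by the iteration \eqref{iter} from any starting point. Optimality refers to conditions valid for all tight frames. We have not determined the exact threshold when $y^*$ is not an integer, and we do not claim that \eqref{C2} is optimal.

\appendix
\section{The Proof of Proposition \ref{prop:key}}\label{app}

Let $\Delta=R(\bg_{S^c})/\sqrt s-\|\bg_S\|_2$. By Lemma \ref{lem:R}(a), $\Delta$ is smallest when $S$ indexes the $s$ largest entries of $\bg$. We assume this, and $\bg\ne\bm0$.

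We begin with an estimate for \eqref{C1} and \eqref{C2}, in the manner of \cite{CZ13}. Let $\bg=\bu+\bv$ with disjoint supports, where $\bu$ is $k$-sparse and $\delta_k<1$. Put
\[
N_l(\bv)=\big(\|\bv\|_1\max\{\|\bv\|_\infty,\|\bv\|_1/l\}\big)^{1/2}\ge\|\bv\|_2 .
\]
Lemma \ref{lem:round} with $\beta=\max\{\|\bv\|_\infty,\|\bv\|_1/l\}$ gives $\|\bX\|_2\le N_l(\bv)$. By Lemma \ref{lem:B},
\[
\|\bB\bu\|_2^2=\langle\bB\bu,\bB\bg\rangle-\EE\langle\bB\bu,\bB\bX\rangle\le\|\bB\bu\|_2\|\bB\bg\|_2+\theta_{k,l}\|\bu\|_2N_l(\bv).
\]
Using $\|\bu\|_2\le\|\bB\bu\|_2/\sqrt{1-\delta_k}$ twice, we obtain
\begin{equation}\label{head}
\|\bu\|_2\le E+\frac{\theta_{k,l}}{1-\delta_k}N_l(\bv),\qquad E:=\frac{\|\bB\bg\|_2}{\sqrt{1-\delta_k}} .
\end{equation}
In the first two cases below, let $\chi=C\theta/(1-\delta)<1$. Then $\gamma=(1-\chi)/(1+C)$ and $\tau\|\bB\bg\|_2=2(1+C)E$.

\medskip
\noindent\textbf{Condition \eqref{C1}.}
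Here $C=L/s\ge1$. Take $\bu=\bg_S$ and $k=l=s$. Put $U=\|\bu\|_2$, $\eta=U/\sqrt s\ge\|\bv\|_\infty$ and $Y=\|\bv\|_1/(L\eta)$. Then
\[
N_s(\bv)\le U\max\{\sqrt{CY},CY\}\le CU\max\{\sqrt Y,Y\}.
\]
From \eqref{head}, from $\|\bg\|_2\le U+N_s(\bv)$, and from Lemma \ref{lem:R}(b), we get respectively
\[
U\le E+\chi U\max\{\sqrt Y,Y\},\qquad
\gamma\|\bg\|_2\le(1-\chi)U\max\{1,Y\},\qquad
\Delta\ge U\Big(\frac{\psi(LY)}s-1\Big).
\]
If $Y\ge1$, Lemma \ref{lem:R}(c) gives $\psi(LY)\ge sY$. Hence
\[
\Delta\ge UY-U\ge(1-\chi)UY-E\ge\gamma\|\bg\|_2-E .
\]
If $Y<1$, then $E\ge U(1-\chi\sqrt Y)\ge U\max\{1-\chi,(1-Y)/2\}$. Lemma \ref{lem:R}(c) gives $\psi(LY)\ge s-L(1-Y)$, so $\Delta\ge-CU(1-Y)\ge-2CE$. Therefore $\gamma\|\bg\|_2\le E\le\Delta+(1+2C)E$. In both cases \eqref{key} holds.

\medskip
\noindent\textbf{Condition \eqref{C2}.}
Let $\bu$ keep the $s+r$ largest entries of $\bg$, and take $k=s+r$ and $l=r$. Put $V=R(\bg_{S^c})/\sqrt s$. We claim that $N_r(\bv)\le CV$.

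This is clear if $\bv=\bm0$. Otherwise put $\eta=\|\bv\|_\infty$ and $y=r+\|\bv\|_1/\eta$. Lowering the $r$ largest entries of $\bg_{S^c}$ to $\eta$ and using Lemma \ref{lem:R} gives $R(\bg_{S^c})\ge\eta\phi(y)$. On the other hand,
\[
\sqrt r\,N_r(\bv)=\eta\max\{\sqrt{r(y-r)},\ y-r\}.
\]
The number $\omega=C\sqrt{r/s}\ge1$ satisfies $\omega^2\alpha^2=4(\omega-1)r$. Hence
\[
\omega\phi(y)-(y-r)=\big(\sqrt{(\omega-1)y}-\sqrt r\big)^2\ge0 .
\]
Also $\sqrt{r(y-r)}\le y/2\le\phi(y)$, since $y\ge4$. Thus $\sqrt r\,N_r(\bv)\le\omega R(\bg_{S^c})$, which is the claim.

Now \eqref{head} gives $\|\bu\|_2\le E+\chi V$, so $\Delta\ge V-\|\bu\|_2\ge(1-\chi)V-E$. Consequently
\[
\gamma\|\bg\|_2\le\gamma\big(E+(1+C)V\big)\le E+(1-\chi)V\le\Delta+2E,
\]
which implies \eqref{key}.

\medskip
\noindent\textbf{Condition \eqref{C3}.}
Let $c=1+s/(\sqrt r-\alpha)^2$. First suppose that $\bM\bg=\bm0$, with $\bM$ and $\kappa$ as in Proposition \ref{prop:null}, and put $q=\sqrt{\kappa^*/\kappa}$. We claim that
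\begin{equation}\label{exact}
\Delta\ge\min\{q-1,\ c(q-1)\}\,\|\bg\|_2 .
\end{equation}
Take $\eta,y$ from that proposition, and rescale $\bg$ so that $\eta=1$. With $H=\phi(y)^2/s$, we have $\Delta\ge\sqrt H-\|\bg_S\|_2$ and $H+y\ge\kappa^*(y-r)$.

If $q\ge1$, the proposition gives
\[
H\ge\|\bg_S\|_2^2+(\kappa^*-\kappa)(y-r)\ge\|\bg_S\|_2^2+(q^2-1)\|\bg\|_2^2\ge\big(\|\bg_S\|_2+(q-1)\|\bg\|_2\big)^2,
\]
and \eqref{exact} follows. If $q<1$, put $a=q^{-1}-1>0$. Since $y/H=s/(\sqrt y-\alpha)^2\le c-1$,
\[
\|\bg_S\|_2^2\le q^{-2}(H+y)-y\le H\big(1+c(q^{-2}-1)\big)\le H(1+ca)^2 .
\]
Hence $\Delta\ge-\frac{ca}{1+ca}\|\bg_S\|_2\ge-\frac{ca}{1+a}\|\bg\|_2=c(q-1)\|\bg\|_2$. This proves \eqref{exact}.

Now let $\bg$ be arbitrary, normalized so that $\|\bg\|_2=1$. Put $\nu=\|\bB\bg\|_2$ and
\[
f(\nu)=\sqrt{\kappa^*}\,\frac{\sqrt{1-\delta}-\nu}{\sqrt{1+\delta}+\nu}-1 .
\]
Then $f(0)=\gamma$ and $|f'|\le2\sqrt{\kappa^*}$ on $[0,\infty)$, so $f(\nu)\ge\gamma-2\sqrt{\kappa^*}\,\nu$.

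If $\nu<\sqrt{1-\delta}$, let $\bM=(\bB-\bB\bg\bg^\top)/(\sqrt{1+\delta}+\nu)$. Then $\bM\bg=\bm0$. Since $\|\bB\bg\bg^\top\|=\nu$, Lemma \ref{lem:B} shows that $\bM$ satisfies the hypothesis of Proposition \ref{prop:null} with $\sqrt\kappa=(\sqrt{1+\delta}+\nu)/(\sqrt{1-\delta}-\nu)$. So \eqref{exact} holds with $q-1=f(\nu)$. If $\nu\ge\sqrt{1-\delta}$, then $\Delta\ge-1\ge f(\nu)$. In both cases,
\[
\Delta\ge\min\{f(\nu),cf(\nu)\}\ge\gamma-2c\sqrt{\kappa^*}\,\nu=\gamma-\tau\nu,
\]
which is \eqref{key}.\qed

\end{document}
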